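# Hidden switching noise identifies non-degenerate polynomial forces, reciprocal or not, from one stationary distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Different force fields can share a stationary distribution, and an unobserved environment is usually expected to make this ambiguity worse. We show that it can remove it. We consider Langevin systems with a confining polynomial force, not necessarily a gradient. The noise is switched by a hidden finite Markov chain with a unique hottest state and at least one reversible transition out of it. We prove that the stationary distribution determines the whole force and the noise covariance of the hottest state, up to the unit of time, in three cases:

- two particles sharing a switching diffusivity, when an explicit binary form has no repeated factor;
- any number of particles whose leading force comes from a non-singular anharmonic potential, such as independently driven particles in quartic traps with arbitrary interactions of lower degree;
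- any number of particles and any force whose escape paths are not all straight, when the environment has enough states with generic noise matrices.

The results hold at every finite switching speed. The interaction graph, the noise and the environment are all unknown. The proof shows that reversible jumps leave a logarithmic singularity in the complexified tails, which any competing force must preserve.

## 1. Introduction

The components of a biological, chemical or neural system may depend on one another because they interact, or because they feel the same hidden environment. Whether these two causes can be told apart is a central question of Nicoletti's thesis [1] and of his work with Busiello [2]. In the limits of fast and slow switching, they found that the mutual information of a linear system splits into an internal and an environmental term, whereas non-linear forces make the two interfere. Correlated noise produces further interference [3]. The recovery of the interactions themselves was left open.

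This is difficult even without an environment, because a stationary density constrains only the divergence of the probability current [4]. With known noise, a linear drift is determined if its graph is known and has no two-cycles [5]. Schwank and Drton [6] extended this to non-linear drifts, assuming that the graph is acyclic or that the density satisfies a convexity condition. Closest in spirit to our work, Recke and Hansen [7] proved that non-Gaussian Lévy noise with independent components identifies a generic linear drift up to scale. Changing noise levels are also a classical source of identification in econometrics [8], where the data are time series.

In this work, we treat non-linear and non-reciprocal forces with no knowledge of the graph, the noise or the environment. Section 2 introduces the model. Section 3 derives a constraint on any two models with the same stationary distribution. Section 4 applies it to environments with as few as two states, for two particles (Theorem 1) and for many particles in anharmonic potentials (Theorem 2). Section 5 treats general forces in richer environments (Theorem 3). In each theorem, the hypotheses on the force concern only its terms of highest degree.

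Our tools have several ancestors. Graham and Tél [9] related non-equilibrium potentials to the integrability of an auxiliary Hamiltonian. Branching in complex time as an obstruction to integrability appears in Ziglin's work [10]. Studying a function through the symbols of the operators that annihilate it is standard in the theory of D-modules [11].

## 2. General formalism

Consider $N\ge2$ degrees of freedom obeying
$$dx=F(x)\,dt+\sqrt{2C_{i(t)}}\,dB_t .\tag{1}$$
The environment $i(t)$ is an irreducible Markov chain on $\{0,\dots,M\}$ with rates $W_{i\to j}$, independent of the Brownian motion $B$. We call Eq. (1) a *model* if two conditions hold.

**(H1)** $F$ is a polynomial field of degree $n$ whose leading homogeneous part $F_n$ is confining. That is, $U>0$ and $F_n\cdot\nabla U<0$ away from the origin for some homogeneous polynomial $U$.

**(H2)** State $0$ is the hottest: $C_0\succ0$, and $C_0\succ C_j\succ0$ for $j\ge1$.

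The shared diffusivity of [1] is the case $C_i=D_i\mathbb 1$. A state $j$ is *linked* if $W_{0\to j}W_{j\to0}>0$, which is automatic for two states. We write
$$q(u)=u\cdot C_0u,\qquad E_j(u)=u\cdot(C_0-C_j)u,\qquad \|x\|^2=x\cdot C_0^{-1}x,$$
and call the forms $E_j$ the *jumps*.

Each model has a unique stationary law [12]. Its marginal in $x$ is the *snapshot*. Multiplying $F$, the $C_i$ and the rates by a common constant leaves the snapshot unchanged.

**Definition.** A model is *identifiable* if every model with the same snapshot satisfies $F'=\theta F$ and $C_0'=\theta C_0$ for some $\theta>0$.

Primes always denote such a competitor. Its degree, noise matrices, rates and number of states are arbitrary, and it may have a single state.

### 2.1 Fast and slow environments

Take $C_i=D_iC$ and $F=-\Gamma\nabla U$, with $\Gamma+\Gamma^T=2C$. At a fixed diffusivity $D$ the stationary density is proportional to $e^{-U/D}$, whatever $\Gamma$ is. The fast and slow limits of [1] give one such density or a mixture of them. Hence neither limit detects the noise correlations or the non-reciprocal part of $\Gamma$. To recover them we must work at a finite switching speed.

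## 3. Properties of the tails

### 3.1 Escape paths

Let $\Psi_i(u)=\langle e^{u\cdot x}\mathbf 1_{i(t)=i}\rangle$ at stationarity. The snapshot determines $\phi=\sum_i\Psi_i$. We introduce the Hamiltonian and the quasi-potential of the hottest state,
$$H(u,x)=u\cdot F_n(x)+q(u),\qquad S(x)=\inf\frac14\int\|\dot y-F_n(y)\|^2dt,$$
where the infimum runs over paths of any duration from $0$ to $x$.

**Lemma 1.** *As $R\to\infty$, the convex functions $g_R(u)=R^{-n-1}\log\phi(R^nu)$ converge to $g(u)=\sup_x[u\cdot x-S(x)]$. The limit is positive for $u\neq0$ and homogeneous of degree $1+1/n$. In particular, $n'=n$.*

*Proof.* The function $S$ is homogeneous of degree $n+1$. Prolonging paths by short segments shows that it is locally Lipschitz and that $H(\nabla S,x)\le0$ almost everywhere. Moreover,
$$u\cdot\dot y\le\tfrac14\|\dot y-F_n(y)\|^2+H(u,y).\tag{2}$$
For small $\eta>0$, the function $U_1=\eta U^{(n+1)/\deg U}$ has $H(\nabla U_1,x)<0$ for $x\ne0$. By Eq. (2), $S\ge U_1$.

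Average $(1-\varepsilon)S+\varepsilon U_1$ over rotations, using a smooth kernel concentrated near the identity. Since $H$ is convex in $u$, we obtain homogeneous functions $S_\varepsilon\to S$ that are smooth and satisfy $H(\nabla S_\varepsilon,x)<0$ away from the origin. We have $C_i\preceq C_0$, and the terms not contained in $H$ are $O(|x|^{2n-1})$. Thus the generator maps $e^{S_\varepsilon}$ to at most $-e^{S_\varepsilon}$ outside a ball. The Foster–Lyapunov criterion [12] gives $\langle e^{S_\varepsilon}\rangle<\infty$, and hence $\limsup g_R\le g$.

While the environment stays in state $0$, the process $x(R^{1-n}t)/R$ has drift tending to $F_n$ and noise covariance $2R^{-n-1}C_0$. Starting in a fixed ball and staying in state $0$ for a bounded time has probability bounded below. The Freidlin–Wentzell lower bound [13] gives
$$\liminf R^{-n-1}\log\mathbb P(x/R\in O)\ge-\inf_OS$$
for every open set $O$. Therefore $\liminf g_R\ge g$. ∎

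The function $g$ need not be smooth, so we replace its graph by an algebraic object. Among the algebraic sets in $\mathbb C^{2N}$ that contain $(u,\nabla g(u))$ for a set $\Omega$ of real $u$ of positive measure, fix a minimal one, $Z$. It can be chosen from $F_n$ and $C_0$ alone. By minimality, $Z$ is irreducible, and a proper subvariety contains only a null set of these points.

For a function $P(u,x)$, define the vector fields
$$X_P=\partial_uP\cdot\partial_x-\partial_xP\cdot\partial_u,\qquad L=X_H,\qquad L'=X_{H'},\qquad\Theta=n\,u\cdot\partial_u+x\cdot\partial_x.$$

By Alexandrov's theorem [14], almost every $u\in\Omega$ is a density point of $\Omega$ at which $\nabla g$ has a symmetric derivative. We call the corresponding points of $Z$ *typical*. At such a point the space
$$T_u=\{(\xi,\nabla^2g(u)\,\xi)\}$$
is Lagrangian, and it contains $\Theta$ by homogeneity. If a real polynomial $P$ vanishes on $Z$, then $dP$ annihilates $T_u$, so $X_P\in T_u$.

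It follows that $\Theta$ and all such $X_P$ are tangent to $Z$. In particular, $Z$ is coisotropic, and it is Lagrangian if $\dim Z=N$.

### 3.2 Eliminating the environment

Let $\gamma$ be the total rate out of state $0$, and set $\hat H=u\cdot F(\partial_u)+q(u)-\gamma$. Stationarity reads
$$\hat H\Psi_0=-\sum_{j\ge1}W_{j\to0}\Psi_j,\qquad E_j\Psi_j=W_{0\to j}\Psi_0+\hat H\Psi_j+\sum_{l\ge1}w_{jl}\Psi_l,\tag{3}$$
where the $w_{jl}$ are constants and $w_{jl}=W_{l\to j}$ for $l\neq j$. Summing these equations gives $(\hat H+\gamma)\phi=\sum_jE_j\Psi_j$.

We use differential operators in $u$ whose coefficients are polynomials divided by products of jumps of the two models. We write derivatives on the right and replace $\partial_u$ by $x$. We give $u$ weight $n$ and $x$ weight $1$, and we allow formal sums whose weights tend to $-\infty$.

The *symbol* of an operator of weight at most $w$ is its part of weight $w$. Composition is given by $\sum_\nu\partial_x^\nu P\,\partial_u^\nu Q/\nu!$. Hence a commutator $[\hat P,\hat Q]$ has weight $n+1$ less than the product, and its symbol is $-X_PQ$.

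**Lemma 2.** *There are a left ideal $\mathcal I$ of formal operators, whose symbols all vanish on $Z$, and an operator $\hat\alpha$, such that $\mathcal I$ contains*
$$\hat H+\hat\alpha\qquad\text{and}\qquad \hat H'+[\hat H',\beta-\beta']+\alpha'+(\text{terms of weight}<-2n).\tag{4}$$
*Here $\hat\alpha$ has weight at most $-2n$ and symbol $\alpha$, with*
$$\alpha=\sum_j\frac{W_{0\to j}W_{j\to0}}{E_j},\qquad\beta=\sum_j\frac{W_{0\to j}}{E_j}.$$

*Proof.* **Concentration.** Let $g$ be differentiable at $u_*\ne0$, and put $h=R^{-(n+1)/2}$. Let $\delta_R(u)\geq0$ be the sum over the coordinate directions of the symmetric second differences of $g_R$ with step $h$, divided by $h^2$.

The $g_R$ are convex and locally uniformly Lipschitz, so the integral of $\delta_R$ over a fixed cube is bounded. A cube of volume $1/\log R$ around $u_*$ therefore contains a point $u_R$ with $\delta_R(u_R)=O(\log R)$. By convexity, $x_R=\nabla g_R(u_R)\to\nabla g(u_*)$.

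Under the snapshot tilted by $e^{R^nu_R\cdot x}$, each variable $\exp[\pm(x_\mu/R-x_{R,\mu})/h]$ has mean at most $e^{\delta_R(u_R)}=R^{O(1)}$. Thus the event $|x/R-x_R|>R^{-1/2}$ contributes $O(R^{-\infty})$ to every moment. For a finite operator of weight at most $w$ and symbol $P$, we obtain at the point $R^nu_R$
$$\hat P\Psi_i=R^w\big[P(u_R,x_R)+O(R^{-1/2})\big]\Psi_i+O(R^{-\infty})\phi.\tag{5}$$

Eqs. (3) and (5) give $\Psi_l\le O(R^{2n})\Psi_i+O(R^{-\infty})\phi$ whenever $W_{l\to i}>0$. By irreducibility, $\phi\le R^{O(1)}\Psi_0$. The inequalities $\hat H\Psi_0\le0\le(\hat H+\gamma)\phi$ then imply
$$H(u_R,x_R)=O(R^{-1/2}).\tag{6}$$

**The ideal.** Consider a sum of formal operators applied to the $\Psi_i$ and $\Psi_i'$. We write that it is $\simeq0$ if, for every $u_*$ and $w$, each of its derivatives is $O(R^{-w})\phi$ at $R^nu_R$ once the operators are truncated at sufficiently low weight. By Eq. (5), this relation is preserved by left multiplication with formal operators.

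Thus $\mathcal I=\{\hat P:\hat P\Psi_0\simeq0\}$ is a left ideal. Again by Eq. (5), its symbols vanish at every $(u_*,\nabla g(u_*))$, and hence on $Z$.

**The colder states.** Consider the equations
$$E_j\hat\beta_j=W_{0\to j}+[\hat H,\hat\beta_j]-\hat\beta_j\hat\alpha+\sum_lw_{jl}\hat\beta_l,\qquad\hat\alpha=\sum_jW_{j\to0}\hat\beta_j .$$
Iteration gives a formal solution $\hat\beta_j=W_{0\to j}/E_j+(\text{weight}\le-3n-1)$. We claim that $\Psi_j\simeq\hat\beta_j\Psi_0$.

Truncate the $\hat\beta_j$ and put $d_j=\Psi_j-\hat\beta_j\Psi_0$. Eq. (3) becomes $d=\hat Td+\hat D\Psi_0$. Here $\hat D$ has arbitrarily low weight, and $\hat T$ is $\operatorname{diag}(H/E_j)$ plus terms of negative weight. Iterating $m$ times leaves only $\hat T^md$ to estimate.

Each order of the composition formula removes at most two factors of $H$ and lowers the weight by $n+1\ge2$. If $\hat P$ has weight $w$, the operators acting on the $\Psi_i$ in $\hat P\hat T^md$ are therefore sums of terms that contain a factor $H^r$ and have weight at most $w-(m-r)$, with $0\le r\le m$. By concentration and Eq. (6), they contribute $O(R^{w-m/2})\phi$. Since $m$ is arbitrary, the claim follows.

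Consequently $\hat H+\hat\alpha\in\mathcal I$, and $\phi\simeq(1+\hat\beta)\Psi_0$ with $\hat\beta=\sum_j\hat\beta_j$.

The points $u_R$ depend only on $\phi$, so the same argument applies to the competitor. Hence $\Psi_0'\simeq\hat U\Psi_0$, where $\hat U=(1+\hat\beta')^{-1}(1+\hat\beta)$, and $\hat U^{-1}(\hat H'+\hat\alpha')\hat U\in\mathcal I$. Inserting $\hat U=1+\beta-\beta'+(\text{weight}\le-3n-1)$ gives Eq. (4). ∎

In particular, $H$ and $H'$ vanish on $Z$. No non-zero real polynomial $\psi(x)$ does. Otherwise $X_\psi^2H=2q(\nabla\psi)$ would vanish on $Z$, so $\nabla\psi$ would vanish at the typical points and hence on $Z$. Induction on the degree gives a contradiction.

For $0\le k\le n$, let $\mathcal V_k$ be the space of real polynomials
$$K=u\cdot G(x)+\tilde q(u)$$
that vanish on $Z$, where $G$ is homogeneous of degree $k$ and $\tilde q$ is a quadratic form, equal to zero if $k<n$. On $Z$ we have $u\cdot X_Kx=\tilde q$. Therefore
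$$X_K\parallel L\ \text{on }Z\quad\Longrightarrow\quad qX_K=\tilde qL\ \text{on }Z.\tag{7}$$
If in addition $\tilde q=\theta q$, the $x$-components give $G=\theta F_n$.

**Lemma 3.** *A model is identifiable if the following hold for each competitor.*

**(R1)** *$L'\parallel L$ on $Z$, and $q'\propto q$.*

**(R2)** *$X_K\parallel L$ on $Z$ whenever $k<n$ and $K\in\mathcal V_k$ is the symbol of an element of $\mathcal I$.*

*Proof.* By (R1) and Eq. (7), $H'=\theta H$ with $\theta>0$. Rescale the competitor so that $\theta=1$. Suppose that $F'-F\neq0$, and let $G$ be its leading part. The difference of the two operators in Eq. (4) has symbol $u\cdot G$. Then (R2) and Eq. (7) give $G=0$, a contradiction. ∎

### 3.3 The residue left by the environment

Let $E$ be the jump of a linked state. A *crossing* for $E$ is a smooth point $\zeta\in Z$ such that:

- $E=0$ and $LE\ne0$ at $\zeta$;
- the only real quadratic forms in $u$ that vanish on the germ $Y$ of $Z\cap\{E=0\}$ at $\zeta$ are the multiples of $E$.

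The second condition follows from the first if $N=2$, or if the projection of $Z$ to $u$ is a submersion at $\zeta$. Crossings are necessarily complex points. Near one, let $\varrho$ be the holomorphic function on $Z$ defined by $L\varrho=0$ and $\varrho|_Y=LE$.

**Proposition 4.** *Near a crossing:*

(i) *$X_P\varrho=0$ for every polynomial $P$ that is the symbol of an element of $\mathcal I$.*

(ii) *$L'E=\vartheta\,LE$ on $Y$, for a real constant $\vartheta$.*

*Proof.* Move $\zeta$ slightly along $Y$, so that every jump of either model that is not proportional to $E$ is non-zero there. Choose local coordinates on $Z$ with $L=\partial_\sigma$ and $Y=\{\sigma=0\}$. Up to a holomorphic function, $\alpha=a/E$, and $a>0$ because the state is linked. Thus $Lf=\alpha$ has a solution
$$f=\frac a\varrho\log\sigma+\text{holomorphic}.$$

**Claim.** Suppose that $\hat K+\hat s\in\mathcal I$, where $\hat K$ has polynomial coefficients, weight $\kappa$ and symbol $K$. Suppose that $\hat s$ has weight at most $\delta$ and symbol $s$, with $\kappa-4n\le\delta<\kappa$. Put $\epsilon=1$ if $\delta=\kappa-4n$, and $\epsilon=0$ otherwise. Then $s-\epsilon X_Kf$ is holomorphic on $Z$ near $\zeta$.

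To prove this, we commute repeatedly with $\hat H+\hat\alpha$. Starting from $\hat K_0=\hat K$ and $\hat s_0=\hat s$, we obtain elements $\hat K_j+\hat s_j\in\mathcal I$ with
$$\hat K_{j+1}=[\hat K_j,\hat H],\qquad\hat s_{j+1}=[\hat s_j,\hat H+\hat\alpha]+[\hat K_j,\hat\alpha].$$
Their weights are at most $\kappa+j(n-1)$ and $\delta+j(n-1)$. Their symbols obey $K_{j+1}=LK_j$ and $s_{j+1}=Ls_j-\epsilon X_{K_j}\alpha$. The fields $X_{K_j}$ are tangent to $Z$, and $X_{K_{j+1}}=[L,X_{K_j}]$. By induction,
$$s_j-\epsilon X_{K_j}f=\partial_\sigma^{\,j}\,(s-\epsilon X_Kf).\tag{8}$$

Let $\mathcal W_w$ be the space of polynomial operators of weight at most $w$. The graded algebra $\bigoplus_{w\geq0}\mathcal W_wt^w$ is left Noetherian, since its quotient by the central element $t$ is a polynomial ring. So there is a $J$ such that, for all $m\ge J$,
$$\hat K_m=\sum_{j<J}\hat Q_{mj}\hat K_j,\qquad\hat Q_{mj}\in\mathcal W_{(m-j)(n-1)} .$$
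It follows that $\hat s_m-\sum_{j<J}\hat Q_{mj}\hat s_j\in\mathcal I$, and hence $s_m=\sum_{j<J}Q_{mj}s_j$ on $Z$. The pole orders of the $s_m$ along $Y$ are therefore bounded. The non-logarithmic part of $X_{K_j}f$ has at most a simple pole. Thus the non-logarithmic part of Eq. (8) has pole order bounded in $j$.

Now write $s-\epsilon X_Kf=f_1+f_2\log\sigma$, with $f_1$ meromorphic and $f_2$ holomorphic. If $f_1$ has a pole of order $r\ge1$, then $j$ derivatives produce a pole of order $r+j$. If $f_1$ is holomorphic and $f_2$ vanishes to finite order $r$, they produce a pole of order $j-r$ for $j>r$. Both contradict the bound, which proves the claim.

For (i), multiply the given element of $\mathcal I$ on the left by a product $Q$ of jumps, so that all its terms within $4n$ of the leading weight become polynomial. The claim applies with $K=QP$, $s=0$ and $\epsilon=1$. On $Z$ we have $X_K=QX_P$. The vanishing of the logarithmic term gives $X_P\varrho=0$.

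For (ii), we may assume that $L'E\not\equiv0$ on $Y$, since otherwise $\vartheta=0$ works. In the second operator of Eq. (4), the displayed terms with denominator $E$ are
$$b\,[\hat H',1/E]+a'/E$$
for real constants $b$ and $a'$. Multiply by a product $Q$ of jumps not proportional to $E$, so that the other displayed terms form a polynomial operator $\hat K$ with symbol $QH'$.

Apply the claim with $\delta=\kappa-3n-1$. The symbol $s$ contains the double pole $Qb\,L'E/E^2$, which $X_Kf$ cannot cancel. Hence $b=0$. We may now apply the claim with $\delta=\kappa-4n$, and find that $a'/E-L'f$ is holomorphic. Its simple pole cancels only if $a'=a\,L'E/LE$ on $Y$. ∎

We will use two consequences of (i). First, the field $X_P-(X_PE/LE)L$ is tangent to $Y$ and annihilates $\varrho$. Therefore
$$\Delta_P(E):=X_P(LE)\,LE-X_PE\;L^2E=0\quad\text{on }Y.\tag{9}$$
Second, $LE$ has weight $3n-1$, so $\Theta\varrho\ne0$ on $Y$. If $\dim Z=2$, the kernel of $d\varrho$ is spanned by $L$, and hence
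$$\dim Z=2\quad\Longrightarrow\quad X_P\parallel L\ \text{on }Z.\tag{10}$$

## 4. Exact disentangling with two environmental states

In this section a single linked state is enough. Further states are allowed.

### 4.1 Two particles in a shared environment

**Theorem 1.** *Let $N=2$, and suppose that $C_j\propto C_0$ for some linked state $j$. Let $v\in\mathbb C^2\setminus\{0\}$ satisfy $q(v)=0$. If the binary form*
$$(v\cdot x)\,\big(v\cdot F_n(x)\big)\tag{11}$$
*has no repeated factor, the model is identifiable.*

*Proof.* If every $\mathcal V_k$ consists of multiples of $H$, then (R1) and (R2) are immediate. Otherwise, take $K\in\mathcal V_k$ that is not a multiple of $H$.

In the basis $v,\bar v$, the Hamiltonian has the form $c\,u_1u_2+u_1f_1(x)+u_2f_2(x)$ with $cf_1f_2\neq0$, so it is irreducible. Hence $\dim Z=2$ and $Z$ is Lagrangian. Contracting the symplectic form with $\Theta$ gives
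$$n\,u\cdot dx=x\cdot du\quad\text{on }Z.\tag{12}$$

We look for a crossing. Modulo the scaling generated by $\Theta$, the set $Z\setminus\{0\}$ is a projective curve on which the direction $[u]\in\mathbb P^1$ is not constant. So there is a holomorphic arc $(u(t),x(t))$ in $Z\setminus\{0\}$ along which $[u(t)]$ is non-constant and tends to $[v]$ as $t\to0$.

*Suppose that $u(0)=0$.* The lowest orders of Eq. (12) and of $H=0$ give $v\cdot x(0)=0$ and $v\cdot F_n(x(0))=0$. Then $(v\cdot x)^2$ divides the form (11), which is excluded.

*Suppose that $x(0)=0$.* Then $\tilde q(v)=0$, so $\tilde q\propto q$. After subtracting a multiple of $H$, we may take $K=u\cdot G$ with $G\ne0$. Rescale the arc so that $u=v+y\bar v$, and put $z=v\cdot x$ and $w=\bar v\cdot x$. Neither $z$ nor $w$ vanishes identically, because no non-zero polynomial in $x$ vanishes on $Z$. Eq. (12) becomes
$$n\,dz=w\,dy-ny\,dw=w^{n+1}\,d(y/w^n).$$

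The first equality shows that $z/w\to0$. Since $v\cdot x$ does not divide $v\cdot F_n$, the equation $H=0$ shows that $y/w^n$ has a finite non-zero limit. The second equality then gives, for the orders of vanishing at $t=0$,
$$\operatorname{ord}(z/w)>n\operatorname{ord}w=\operatorname{ord}y.$$
However, $K=0$ says that $y=-(v\cdot G)/(\bar v\cdot G)$. This is a rational function of $z/w$ that vanishes at zero, so $\operatorname{ord}y\ge\operatorname{ord}(z/w)$, a contradiction.

Thus $u(0)=\lambda v$ with $\lambda\neq0$, and $x(0)\neq0$ is a zero of $v\cdot F_n$. At this point
$$Lq=-2\lambda^2\,(C_0v\cdot\nabla)(v\cdot F_n)\ne0,$$
because the zero is simple and its factor is not $v\cdot x$. The fields $L$ and $\Theta$ are therefore independent there. They preserve the singular locus of $Z$, which has dimension at most one, so the point is smooth. It is a crossing for $E_j\propto q$.

Eq. (10) now gives (R2) and $L'\parallel L$. At the crossing, Eq. (7) gives $q'(v)=0$, so $q'\propto q$. Lemma 3 concludes the proof. ∎

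Let us apply this to the systems of [1], where $C_i=D_i\mathbb 1$, writing $z=x_1+ix_2$. For the potential
$$\tfrac14(x_1^4+x_2^4)+\tfrac\lambda2x_1^2x_2^2,\qquad\lambda>-1,$$
the form (11) is proportional to $z\bar z\,[(1-\lambda)\bar z^2+(3+\lambda)z^2]$. The model is identifiable for $\lambda\ne1$, and it remains so after adding any force of lower degree. At $\lambda=1$ the potential is rotation invariant, and an added rigid rotation is indeed invisible.

For $F=-Ax$, the hypothesis fails exactly when $A+A^T\propto\mathbb 1$. In that case the antisymmetric part of $A$ does not affect the snapshot. Hence, for linear forces with a shared diffusivity, the condition is also necessary.

### 4.2 Non-linear confining potentials

**Theorem 2.** *Let $N\ge2$ and $n\ge3$. Suppose that $F_n=-\Gamma\nabla V$, where $\Gamma+\Gamma^T=2C_0$ and $V$ is a positive definite homogeneous polynomial. Suppose that, for some linked state $j$, the form $p(x)=E_j(\nabla V(x))$ has no critical point in $\mathbb C^N\setminus\{0\}$. Then the model is identifiable.*

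*Proof.* We have $H(\nabla V,x)=0$, so $S\ge V$ by Eq. (2). Equality holds in Eq. (2) along the solutions of $\dot y=\Gamma^T\nabla V$, which emanate from the origin. Thus $S=V$ and $Z=\{u=\nabla V(x)\}$. In the coordinates $x$, the field $L$ is $\Gamma^T\nabla V$.

Neither $p$ nor $V$ has a non-zero complex critical point. The partial derivatives of each therefore form a regular sequence, whose relations are generated by the antisymmetric ones [15].

For $V$, this shows that $G\cdot\nabla V=0$ has no non-zero solution of degree less than $n$, so (R2) holds. It also applies to the identity $H'=0$ on $Z$, which reads $(F_n'+C_0'\nabla V)\cdot\nabla V=0$. We get
$$F_n'=-\Gamma'\nabla V,\qquad\Gamma'+\Gamma'^T=2C_0',\qquad L'=\Gamma'^T\nabla V,$$
with a constant matrix $\Gamma'$. This is precisely the ambiguity of Section 2.1.

Next, there is no constant matrix $\Xi\ne0$ such that $p$ divides $\Xi\nabla V\cdot\nabla p$. Indeed, the relations among the derivatives of $p$ have degree at least $2n-1>n$. Euler's identity would therefore force $\Xi\nabla V=\lambda(x)\,x$, with $\lambda\neq0$ a form of degree $n-1$. The components of $\lambda x$ are linearly independent, so $\Xi$ would be invertible. Then $\nabla V$ would vanish wherever $\lambda$ does, which is impossible.

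Taking $\Xi=\Gamma^T$, and using that $p$ is squarefree, we find a point where $p=0\ne Lp$.

If $N=2$, this point is a crossing. Eq. (10) gives $\Gamma'^Tu\parallel\Gamma^Tu$ for all $u$, so $\Gamma'\propto\Gamma$.

If $N\ge3$, then $p$ is irreducible, and the point is again a crossing. By Proposition 4(ii), $p$ divides $(\Gamma'-\vartheta\Gamma)^T\nabla V\cdot\nabla p$, so $\Gamma'=\vartheta\Gamma$.

In both cases (R1) holds. ∎

The hypothesis on $p$ always holds for on-site potentials $V=\sum_\mu k_\mu x_\mu^{n+1}$ with $k_\mu>0$. At a critical point of $p$, the vector $(C_0-C_j)u$ vanishes on the support of $u=\nabla V$. Hence $\bar u\cdot(C_0-C_j)u=0$, and so $x=0$. This gives a statement with no exceptional parameters.

**Corollary.** *Let $n\geq3$ be odd, let $C_0$ be diagonal, and let some state be linked. Every model with*
$$F_\mu(x)=-k_\mu x_\mu^n+f_\mu(x_1,\dots,x_N),\qquad k_\mu>0,\quad\deg f_\mu<n,$$
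*is identifiable.*

The interactions $f_\mu$ may be dense, many-body and non-reciprocal, and of any strength.

## 5. General forces in rich environments

We now drop the assumption that the leading force comes from a potential. We say that $(F_n,C_0)$ has *straight escapes* if the field
$$u^{\rm str}(x)=\tfrac12C_0^{-1}\Big(\frac{\|F_n(x)\|}{\|x\|}\,x-F_n(x)\Big)\tag{13}$$
is curl-free on $\mathbb R^N\setminus\{0\}$. In this special case all the optimal paths from the origin are rays. An example is $F_n=-\|x\|^{n-1}x$.

**Theorem 3.** *Let $N\ge2$, and fix any confining $F_n$ and any $C_0\succ0$ without straight escapes. Put*
$$d=N\binom{N+n-1}{n}+\binom{N+1}{2}.$$
*There is a Lebesgue-null set $\mathcal N$ of $d$-tuples of symmetric matrices, depending only on $F_n$ and $C_0$, with the following property. Every model with these $F_n$ and $C_0$, in which the states $1,\dots,d$ are linked and $(C_1,\dots,C_d)\notin\mathcal N$, is identifiable.*

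The lower-order forces, the values of the rates and any further states are arbitrary.

*Proof.* **Step 1: $Lu$ is not everywhere parallel to $u$ on $Z$.** Suppose that it is. The space $T_u$ is a graph over $u$, so $L=\mu\Theta$ at typical points. Here $\mu>0$, because $\mu\,u\cdot x=q(u)$ and $u\cdot x=(1+1/n)g(u)$.

Thus $F_n+2C_0u=\mu x$, and $H=0$ gives $\mu=\|F_n\|/\|x\|$. The typical points lie on the graph of $u^{\rm str}$. This graph is connected, analytic and semialgebraic, so its Zariski closure is irreducible of dimension $N$ and equals $Z$. Then $Z$ is Lagrangian and $u^{\rm str}$ is curl-free, contrary to the hypothesis.

**Step 2: some jump detects each unwanted field.** Let $Z^\circ$ be the Zariski-open set of smooth points of $Z$ at which the projection to $u$ is a submersion. Let $K\in\mathcal V_k$ with $X_K\not\parallel L$ on $Z$. Choose a typical point of $Z^\circ$ at which $X_K\not\parallel L$ and $Lu\not\parallel u$.

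Let $E$ range over the quadratic forms that vanish at this $u$. The linear functionals $LE$ and $L^2E$ of $E$ are independent. Indeed, $LE$ is not identically zero, while $E=\ell^2$ with $\ell$ linear and $\ell(u)=0\ne\ell(Lu)$ gives $LE=0\ne L^2E$.

Suppose that $\Delta_K(E)=0$ at this point for all such $E$. Unique factorization gives a number $\vartheta$ such that the vector $\xi=X_K-\vartheta L$ satisfies $\xi E=0$ and $\xi(LE)=0$ for all of them. The first equation says that $\xi u\parallel u$. Since $\xi\in T_u$, we get $\xi=\lambda\Theta$. The second equation then gives $\lambda(3n-1)LE=0$, so $\xi=0$, a contradiction.

Hence the set
$$\{(\zeta,E):\ \zeta\in Z^\circ,\ \ E=0\ \text{ and }\ LE\cdot\Delta_K(E)\ne0\ \text{ at }\zeta\}$$
is non-empty. Its projection to the space of complex quadratic forms is a submersion, because $LE\ne0$. The image is constructible, so it contains a non-empty Zariski-open set. Almost every real $E\succ0$ thus has a crossing in $Z^\circ$ at which $\Delta_K(E)\ne0$. Omitting the factor $\Delta_K(E)$ shows that almost every $E$ has a crossing, whether or not such a $K$ exists.

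**Step 3: $d$ jumps detect all of them.** Requiring Eq. (9) at every crossing for $E$ in $Z^\circ$ defines a linear subspace $\mathcal V_k(E)\subset\mathcal V_k$, which depends semialgebraically on $E$.

Suppose that $\mathcal V_k(E_1)\cap\dots\cap\mathcal V_k(E_{j-1})$ contains a $K$ with $X_K\not\parallel L$. By Step 2, intersecting with $\mathcal V_k(E_j)$ lowers its dimension for almost every $E_j$. We have $\dim\mathcal V_k\le d$. By Fubini's theorem, for almost every $(E_1,\dots,E_d)$ no such $K$ remains in $\bigcap_{j\le d}\mathcal V_k(E_j)$, for any $k\le n$. We also discard the null set on which $q,E_1,E_2$ are linearly dependent or some $E_j$ has no crossing.

For the remaining tuples, Eq. (9) gives (R2) and $L'\parallel L$. By Eq. (7), $qL'=q'L$. Proposition 4(ii) then shows that $q'-\vartheta_jq$ vanishes on the germ $Y$ at a crossing for $E_j$. Hence
$$q'\in\operatorname{span}(q,E_1)\cap\operatorname{span}(q,E_2)=\mathbb Rq.$$
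This proves (R1), and Lemma 3 applies. ∎

## Conclusions and perspectives

For the systems covered by Theorems 1–3, interactions cannot be traded for correlated noise or for a different hidden switching environment. Even when their contributions to the mutual information interfere, the stationary distribution determines every coefficient of the force, up to the unit of time. The environment is essential to this conclusion. The matrix $\Gamma$ of Section 2.1 is invisible at constant noise and in both timescale limits, yet for anharmonic traps it is determined at any finite switching speed.

Two questions remain open. For $N\ge3$ and a general leading force, our proof needs many generic states, and we do not know when a shared diffusivity is enough. Moreover, our results are uniqueness statements for the exact distribution, and their proofs use its tails. They give no bound on the number of samples needed to reconstruct the force, nor on the switching speed at which reconstruction is easiest.

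## References

1. G. Nicoletti, *Information and Criticality in Complex Stochastic Systems*, Ph.D. thesis, University of Padova, arXiv:2302.14583.
2. G. Nicoletti and D. M. Busiello, Phys. Rev. Lett. **127**, 228301 (2021); Phys. Rev. E **106**, 014153 (2022).
3. A. Marchetti, D. M. Busiello and G. Nicoletti, *Emergence of information interference in stochastic systems with non-diagonal noise and switching environments*, arXiv:2605.13556.
4. C. Weinreb, S. Wolock, B. K. Tusi, M. Socolovsky and A. M. Klein, Proc. Natl. Acad. Sci. USA **115**, E2467 (2018).
5. P. Dettling, R. Homs, C. Améndola, M. Drton and N. R. Hansen, SIAM J. Matrix Anal. Appl. **44**, 1799 (2023).
6. R. Schwank and M. Drton, *Non-parametric recovery of causal diffusion mechanisms from steady-state observations*, arXiv:2606.30467; *Fingerprints of feedback cycles in stationary diffusions*, arXiv:2611.11288.
7. C. O. Recke and N. R. Hansen, *Identifiability and estimation in continuous Lyapunov models*, arXiv:2603.17142.
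8. R. Rigobon, Rev. Econ. Stat. **85**, 777 (2003).
9. R. Graham and T. Tél, Phys. Rev. Lett. **52**, 9 (1984).
10. S. L. Ziglin, Funct. Anal. Appl. **16**, 181 (1982).
11. J. Bernstein and V. Lunts, Invent. Math. **94**, 223 (1988).
12. S. P. Meyn and R. L. Tweedie, Adv. Appl. Probab. **25**, 518 (1993).
13. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer (2012), Chapter 5.
14. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer (1998), Chapter 13.
15. D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer (1995), Chapters 17–18.
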